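# Memory-Efficient Optimization for Large Language Models with Tight State–Sample Tradeoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as GaLore and GoLore save memory by shrinking the optimizer state. We determine how many additional stochastic gradients this saving must cost. We study smooth non-convex optimization in the $\ell_\infty$ geometry of sign descent and Adam, and in the spectral geometry of Muon, with gradient noise bounded at every point. With one full-size buffer, $\mathcal O(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients suffice to find an $\epsilon$-stationary point. We prove that with $d$ parameters and $S$ bits of state, the complexity in high dimension is
$$\tilde\Theta\Big(\frac dS\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\Big)$$
in both geometries. The lower bound holds for every randomized optimizer, even one that sees each stochastic gradient in full and rewrites its weights with infinite precision. Its proof rests on a secret-sharing scheme for gradients. In the $\ell_\infty$ geometry a simple random subspace method attains the bound, so subspace optimization is a minimax optimal way to save memory. In the spectral geometry the bound is attained by a multilevel low-rank sketch that also uses the low-order digits of the weights.

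## 1 Introduction

When a large language model (LLM) is trained, the optimizer state often takes more memory than the weights. Many methods reduce it. GaLore (Zhao et al., 2024) keeps the state in a low-rank subspace. Fira (Chen et al., 2024) and APOLLO (Zhu et al., 2024) combine a low-rank state with full-rank updates, and Adafactor (Shazeer and Stern, 2018) keeps row and column statistics. Their common goal is to match full-state training with a fraction of its memory.

He et al. (2025) showed that GaLore can fail to converge under standard assumptions. They proved convergence for two random subspace methods, GoLore (low-rank) and GoSare (sparse). When a fraction $\delta$ of the state is kept, their sample complexity exceeds that of full-parameter training by a factor $\delta^{-7/2}$. These results concern particular algorithms. They leave open whether a better design could make the saving free.

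### 1.1 Fundamental open questions and main results

In Euclidean geometry, SGD has no state and is already minimax optimal (Ghadimi and Lan, 2013; Arjevani et al., 2023). That setting therefore cannot tell us what the state is worth. The advantages of Adam and Muon over SGD are commonly analyzed in the $\ell_\infty$ and spectral norms, and we work in these norms.

> *Q1. Can an optimizer with a small state match full-state training in the geometry of Adam or Muon?*

It cannot. Every optimizer with $S$ bits of state loses a factor $\tilde\Omega(d/S)$ in the worst case. For a rank-$r$ state on an $n\times n$ layer, this factor is $\tilde\Omega(n/r)$. Full-rank residual updates, quantization and better subspace selection cannot remove it.

> *Q2. Is there a better way to spend a memory budget than optimizing in random subspaces?*

In the $\ell_\infty$ geometry there is not, up to logarithmic factors. A variant of GoSare with sign steps loses only $\tilde{\mathcal O}(d/S)$.

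> *Q3. Is the lower bound also sharp in the spectral geometry?*

It is sharp within our model. Matrix noise does not split over coordinates, so a different algorithm is needed.

**Contributions.**

- We prove a lower bound for all optimizers with bounded state, with no restriction on the update rule (Theorem 1). To our knowledge it is the first of its kind for these problems. This answers Q1.
- We match it in $d,S,L,\Delta,\sigma$ and $\epsilon$, up to logarithms, in both geometries (Theorems 2 and 3). This answers Q2 and Q3.
- We split a gradient into logarithmically many shares, each of comparable $\ell_1$ or nuclear norm and each nearly independent of the gradient (Lemma 4).

### 1.2 Related work

**Memory-efficient training.** Convergence guarantees are known for GoLore and GoSare (He et al., 2025), LDAdam (Robert et al., 2024) and debiased low-rank projection (Pan et al., 2025). Jin et al. (2026) survey the area. These guarantees are upper bounds for specific methods.

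**Non-Euclidean optimization.** Bernstein et al. (2018) analyzed large-batch signSGD in terms of the $\ell_1$ norm of the coordinatewise standard deviations. Xie et al. (2024) related Adam to $\ell_\infty$-smoothness. Muon (Jordan et al., 2024) takes steepest descent steps in the spectral norm (Bernstein and Newhouse, 2024). An et al. (2025) measured matrix noise by the trace of the square root of a covariance bound. We use the same noise measures, but impose them at each point separately (see Remark 2).

**Lower bounds.** We borrow the ideas of a hidden chain and of rarely informative oracle answers from Carmon et al. (2020) and Arjevani et al. (2023). Memory–query tradeoffs are known for convex optimization (Marsden et al., 2022; Menart et al., 2026). They concern total memory between $d$ and $d^2$, whereas our state is smaller than the weights.

**Secret sharing.** Splitting a secret (Shamir, 1979) and refreshing the shares against leakage (Ishai et al., 2003) are standard in cryptography. Our vector scheme uses the gambler's doubling strategy, and is related to the non-unique centers of heavy-tailed distributions (Puccetti et al., 2019). Our matrix scheme is in the spirit of decompositions into square-zero operators (Pearcy and Topping, 1967).

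### 1.3 Challenges in theoretical analysis

**The weights are an unbounded memory.** An optimizer can copy every gradient it sees into the digits of its weights. Counting the bits of the state therefore proves nothing by itself. We arrange that the copied gradients are useless unless they were first combined inside the state.

**The two costs must multiply.** The usual hard function has $N\approx L\Delta/\epsilon^2$ hidden directions. An iterate needs a correlation of only about $N^{-1/2}$ with each of them, so it need not carry much more than $d$ bits about them in total. We build a function that requires $\Omega(d)$ new bits at each of $N$ stages.

## 2 Preliminaries and assumptions

**Two geometries.** We identify vectors with diagonal matrices. The parameter space $\mathcal X$ is one of the following.

- *Vector case:* diagonal $n\times n$ matrices, with $d=n$.
- *Matrix case:* all $n\times n$ matrices, with $d=n^2$.

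We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. In the vector case these are the $\ell_\infty$ and $\ell_1$ norms. If $G=U\Sigma V^\top$ is a compact SVD, then $\operatorname{sign}(G)=UV^\top$. For a random matrix $Z$, let
$$\mathsf n(Z)=\operatorname{tr}\big[(\mathbb E ZZ^\top)^{1/2}\big].$$
For a centered vector, $\mathsf n(Z)$ is the sum of the coordinatewise standard deviations.

**Assumption 1 (Lower boundedness).** $f(0)-\inf f\le\Delta$.

**Assumption 2 ($L$-smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$ for all $X,Y\in\mathcal X$.

**Assumption 3 (Stochastic gradient).** The oracle is a measurable map $g(X;\xi)\in\mathcal X$. For every $X$,
$$\mathbb E g(X;\xi)=\nabla f(X),\qquad \mathsf n\big(g(X;\xi)-\nabla f(X)\big)\le\sigma.$$

These conditions imply Euclidean $L$-smoothness and variance at most $\sigma^2$.

**Optimizers with bounded state.** An *$S$-bit optimizer* is a sequence of measurable maps
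$$(X_{t+1},s_{t+1})=\Phi_t(X_t,s_t,G_t;\omega),\qquad G_t=g(X_t;\xi_t),\qquad s_t\in\{0,1\}^S .$$
It starts at $X_0=0$, $s_0=0$ and outputs $X_T$. The samples $\xi_t$ are i.i.d. The random seed $\omega$, the step counter and all computation within a step are free. Everything else carried between oracle calls, apart from the weights, counts as state. This includes buffers for momentum, error feedback and gradient accumulation.

**Full-state training.** Average $\Theta(\sigma^2/\epsilon^2)$ stochastic gradients into $\bar G$, and update $X\leftarrow X-\eta\operatorname{sign}(\bar G)$ with $\eta=\Theta(\epsilon/L)$. This is large-batch signSGD or large-batch Muon without momentum, and it uses one full-size buffer. By Lemmas 1 and 2, a random iterate has $\mathbb E\|\nabla f\|_*\le\epsilon$ after $\mathcal O(T_{\rm full})$ oracle calls, where
$$T_{\rm full}=L\Delta\sigma^2/\epsilon^4 .$$

Throughout, $n\ge3$, $\sigma\ge\epsilon$ and $L\Delta\ge\epsilon^2$. We put $\ell=\log(n\sigma L\Delta/\epsilon^3)$. The letters $c,C$ denote positive absolute constants.

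## 3 A small state slows down every optimizer

**Insight behind the lower bound.** Suppose the true gradient is a sign vector $u$. In each coordinate, stake $1,2,4,\dots$ on fair coin flips and stop at the first win. The total payoff is always $1$. If $W_j$ is the vector of payoffs in round $j$, then
$$u=\sum_j W_j\odot u .$$
In round $j$, about a $2^{-j}$ fraction of the coordinates are still playing, with stake $2^j$. Each *share* $W_j\odot u$ thus has roughly the $\ell_1$ norm of $u$, and there are about $\log_2d$ shares. The signs in $W_j$ are fair, so a single share says nothing about $u$. In Euclidean norm the late shares are far longer than $u$, so the construction does not contradict the Euclidean optimality of SGD.

**Hard instance.** The oracle returns a random share, rescaled to be unbiased. The coin flips are fixed at each point, and independent between points. An optimizer with a full buffer stays at one point and adds up the shares. An optimizer that copies a share into its weights has moved, and the other shares of that point are no longer available. Shares can therefore be combined only through the state, $S$ bits at a time. The objective consists of $\tilde\Omega(L\Delta/\epsilon^2)$ consecutive locks, each with a key of $\Omega(d)$ bits.

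**Theorem 1 (Lower bound for all optimizers).** *In either case, suppose that*
$$d/n\le S\le d,\qquad \sigma\ge C\ell^2\epsilon,\qquad C\ell\le L\Delta/\epsilon^2\le n .$$
*For every $S$-bit optimizer and every*
$$T\le\frac{c}{\ell^6}\cdot\frac dS\cdot\frac{L\Delta\sigma^2}{\epsilon^4},$$
*there are $f$ and $g$ satisfying Assumptions 1–3 such that $\|\nabla f(X_T)\|_*\ge2\epsilon$ with probability at least $0.9$.*

**Remark 1.** An optimizer may stop at a random time, so the theorem also bounds the averaged criterion $\frac1T\sum_t\mathbb E\|\nabla f(X_t)\|_*$ from below. It implies that a guarantee of order $T_{\rm full}$ requires $S=\tilde\Omega(d)$.

**Remark 2.** The noise covariance of the hard instance changes with the point. Any lower bound for unrestricted optimizers needs this. Suppose one matrix $\Sigma$ with $\operatorname{tr}\Sigma^{1/2}\le\sigma$ bounded the covariance everywhere. Then the errors of samples taken at slightly different points would average out at the rate $\sigma/\sqrt B$ in a batch of size $B$. The whole buffer could then be kept in the low-order digits of the weights.

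## 4 Random subspaces are optimal in the $\ell_\infty$ geometry

Both of our algorithms use the parameters
$$\varepsilon=\epsilon/400,\qquad \eta=\varepsilon/L,\qquad \iota=\varepsilon/(8n^2),$$
and a batch size $B$ equal to the smallest power of two that is at least $\sigma^2/\varepsilon^2$. They plan $\lceil L\Delta/\varepsilon^2\rceil$ epochs and stop at the start of a uniformly random one. To *round* an array means to round its entries to multiples of $\iota$.

**Algorithm 1 (GoSare with sign steps).** Split the coordinates into $2P$ blocks of size at most $k$, where $P=\lceil d/(2k)\rceil$. In each epoch, draw $P$ blocks uniformly without replacement. For each drawn block $I$ in turn:

1. Call the oracle $B$ times at the current weights, and add up the rounded coordinates in $I$.
2. Move the coordinates in $I$ by $-\eta$ times the sign of this sum.

**Theorem 2 (Convergence in the $\ell_\infty$ geometry).** *In the vector case, let Assumptions 1–3 hold and let $C\ell\le S\le d$. With $k=\Theta(S/\ell)$, Algorithm 1 can be run as an $S$-bit optimizer. It outputs a point with $\|\nabla f\|_*\le\epsilon$, with probability at least $3/4$, after*
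$$\mathcal O\Big(\ell\cdot\frac dS\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\Big)$$
*oracle calls.*

**Remark 3.** Algorithm 1 never reads its weights, and it reads only $k$ coordinates of each gradient. By Theorem 1, access to everything else would improve its worst-case complexity by at most logarithmic factors. The dependence on $d/S$ is linear because steps on disjoint blocks do not add up in the $\ell_\infty$ norm. The smoothness cost is paid once per epoch.

## 5 A matching upper bound in the spectral geometry

Let $\mathcal C(A)$ be the low-rank approximation of $A$ computed from two linear sketches of size $\mathcal O(nk)$, as in Lemma 7. Sketches of a batch mean can be accumulated in the state, one rounded sample sketch at a time. The residual $\mathcal R(A)=A-\mathcal C(A)$ has small Frobenius norm but full rank, so it cannot be stored.

The useful fact is that *differences* of residuals have low rank. Let $\bar G_j$ be the mean of $2^j$ samples at one point. Let $\bar G'_{j-1},\bar G''_{j-1}$ be the means of its two halves. Write $B=2^J$, and define
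$$
\begin{aligned}
D_0&=\mathcal R(\bar G_0),\\
D_j&=\tfrac12\mathcal C(\bar G'_{j-1})+\tfrac12\mathcal C(\bar G''_{j-1})-\mathcal C(\bar G_j)\\
&=\mathcal R(\bar G_j)-\tfrac12\mathcal R(\bar G'_{j-1})-\tfrac12\mathcal R(\bar G''_{j-1})\qquad(1\le j\le J),\\
D_{J+1}&=\mathcal C(\bar G_J).
\end{aligned}\tag{1}
$$
The matrix $D_0$ is a function of one sample, and the others are functions of sketches. Their expectations sum to the true gradient. We sample one term at a time, following randomized multilevel Monte Carlo (Rhee and Glynn, 2015; Blanchet and Glynn, 2015).

**Algorithm 2 (Multilevel sketched Muon).** The weights are a base point $X^0\in\frac{\eta}{4n}\mathbb Z^{n\times n}$ plus an offset with entries in $[0,\frac{\eta}{4n})$. Each entry of the offset encodes one integer. Together these integers form an accumulator. Each epoch proceeds as follows.

1. Repeat $P$ times: draw $j\in\{0,\dots,J+1\}$ with probability $p_j=2^{-\min(j,J)-1}$, compute $D_j$ at the current weights with new sketching matrices, and add the rounded value of $D_j/p_j$ to the accumulator.
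2. Let $\hat G$ be the accumulator divided by $P$. Move the base point to the grid point nearest to $X^0-\eta\operatorname{sign}(\hat G)$, and clear the accumulator.

**Theorem 3 (Convergence in the spectral geometry).** *In the matrix case, let Assumptions 1–3 hold and let $Cn\ell\le S\le d$. With $k=\Theta(S/(n\ell))$ and $P=\Theta(\ell Bn/k)$, Algorithm 2 can be run as an $S$-bit optimizer. It outputs a point with $\|\nabla f\|_*\le\epsilon$, with probability at least $3/4$, after*
$$\mathcal O\Big(\ell^3\cdot\frac dS\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\Big)$$
*oracle calls.*

**Remark 4.** Algorithm 2 needs extra precision in the weights, so it is not a practical way to save memory. It shows that Theorem 1 cannot be improved for the class of optimizers it covers.

## 6 Connections with other algorithms

**Connection with GaLore and GoLore.** On an $n\times n$ layer, these methods keep $\mathcal O(nr)$ numbers. With logarithmic word length, Theorem 1 gives a slowdown of $\tilde\Omega(n/r)$ for every projection rule and every subspace optimizer. The counterexample of He et al. (2025) can be avoided by randomizing the projection, but this slowdown cannot.

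**Connection with full-rank and stateless updates.** Fira and APOLLO use the part of the gradient outside their subspace. Stateless methods normalize or orthogonalize each gradient separately. Our model allows both operations, so both families obey the same bound.

**Connection with large batches.** He et al. (2025) observe that large batches repair GaLore, but that gradient accumulation needs another buffer. Theorem 1 shows that compressing this buffer costs proportionally many samples in the worst case.

## 7 Conclusion and limitations

In the geometries of Adam and Muon, the optimal product of state size and sample complexity is $\tilde\Theta(dL\Delta\sigma^2/\epsilon^4)$. Random subspace optimization attains it in the $\ell_\infty$ geometry.

The result has two main limitations. First, the hard oracle is discontinuous in the weights and need not be a gradient field, and our full-state benchmark uses large batches rather than momentum. We do not settle the case of a single covariance bound together with optimizers that cannot use the digits of their weights. Second, we do not know whether Theorem 3 can be achieved without those digits.

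## Appendix A. Proof of the lower bound

### A.1 Notations and useful lemmas

**Lemma 1 (Noise norm).** *The functional $\mathsf n$ is a norm, and $\mathsf n(Z-\mathbb EZ)\le\mathsf n(Z)$. For an $n\times n$ random matrix,*
$$\mathbb E\|Z\|_*^2\le\mathsf n(Z)^2\le n\,\mathbb E\|Z\|_F^2 .$$
*The mean of $B$ independent copies of a centered $Z$ has norm $\mathsf n(Z)/\sqrt B$.*

*Proof.* The number $\mathsf n(Z)$ is the nuclear norm of the operator $v\mapsto Z^\top v$ from $\mathbb R^n$ to the space of square-integrable random vectors. Hence it is a norm. Centering decreases $\mathbb EZZ^\top$ in the semidefinite order, and averaging divides the covariance by $B$.

Let $\Sigma=(\mathbb EZZ^\top)^{1/2}$. Almost surely, the range of $Z$ lies in the range of $\Sigma$, so
$$\|Z\|_*^2\le\operatorname{tr}\Sigma\cdot\operatorname{tr}(Z^\top\Sigma^\dagger Z).$$
Taking expectations gives the first inequality. The second is Cauchy–Schwarz. ∎

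**Lemma 2 (Sign steps).** *For all matrices $G,\hat G$,*
$$\operatorname{tr}(G^\top\operatorname{sign}\hat G)\ge\|G\|_*-2\|\hat G-G\|_* .$$
*Under Assumption 2,*
$$f(X-U)\le f(X)-\operatorname{tr}(\nabla f(X)^\top U)+\tfrac L2\|U\|^2 .$$

*Proof.* The first trace is at least $\|\hat G\|_*-\|\hat G-G\|_*$, and the triangle inequality applies. For the second claim, integrate the gradient along the segment. ∎

**Lemma 3 (Polar factors).** *Let $Z$ be an $s\times k$ standard Gaussian matrix with $k\le s$. Write $Z=QR$ with $R=(Z^\top Z)^{1/2}$. Then $Q$ is a uniform orthonormal frame independent of $R$, and $\mathbb ER=\alpha I$ with $\alpha^2\ge s/3$.*

*Proof.* All claims except the bound on $\alpha$ follow from orthogonal invariance. We have $\mathbb E\operatorname{tr}R^2=ks$ and $\mathbb E\operatorname{tr}R^4=ks(s+k+1)\le3ks^2$. Hölder's inequality gives $(ks)^3\le(k\alpha)^2\cdot3ks^2$. ∎

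For the rest of Appendix A, let $m$ be the largest power of two with $2m\le n$. Let $\mathcal Y$ be the space of $m\times m$ matrices, restricted to diagonal ones in the vector case. Its dimension $d'$ is at least $d/16$. On $m\times m$ matrices we use the normalized quantities
$$\langle A,B\rangle=\tfrac1m\operatorname{tr}(A^\top B),\qquad |A|_2=\langle A,A\rangle^{1/2},\qquad |A|_1=\tfrac1m\|A\|_*,\qquad \bar{\mathsf n}=\tfrac1m\mathsf n .$$
Thus $|A|_1\le|A|_2\le\|A\|$ and $\langle A,B\rangle\le|A|_1\|B\|$. Gradients of the functions $H$ and $F$ below refer to this inner product. The Euclidean length of a column vector $v$ is written $|v|$.

### A.2 Secret sharing of gradients

**Lemma 4 (Sharing).** *There are independent random variables $W$ (the mask) and $\xi$, a measurable map $\operatorname{sh}(E;W,\xi)\in\mathcal Y$, a probability measure $\nu$ on $\mathcal Y$, and a number $\Lambda\ge1$ with $\log\Lambda\le3(d/n)\log n$, such that the following hold for all $E\in\mathcal Y$ with $\|E\|\le1$.*

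1. *For every fixed $W$, the matrix $\operatorname{sh}(E;W,\xi)$ has mean $E$, and its $\bar{\mathsf n}$-norm is at most $C\log^{3/2}n$.*
2. *When $W$ is also random, the law of $\operatorname{sh}(E;W,\xi)$ is at most $\Lambda\nu$.*

*Proof.* Let $W$ be a uniform permutation matrix in the vector case, and a Haar orthogonal matrix in the matrix case. Write $m=2^J$, and let $P_j$ project onto the first $m2^{-j}$ columns of $W$. Telescoping gives
$$I=\sum_{j<J}2^j(P_j-2P_{j+1})+mP_J. \tag{2}$$
Replace each singular value of $E$ by a random sign with that mean. This produces an orthogonal matrix $M\in\mathcal Y$ with $\mathbb EM=E$. Here and below, all randomness other than $W$ is part of $\xi$.

We construct $J'\le2J+1$ random shares with three properties. Given $W$, their means sum to $E$. Given $W$, each has $\bar{\mathsf n}\le2$. Each has law at most $\Lambda$ times a law that does not depend on $E$.

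We then let $\operatorname{sh}$ be $J'$ times a uniformly chosen share. By the triangle inequality its norm is at most $2J'^{3/2}$, and both claims follow.

*Vector case.* The shares are the terms of (2), multiplied by $M$. Each has $\bar{\mathsf n}=1$. Fix $j<J$, condition on $P_j$ and $M$, and put $k=m2^{-j}$. Then $(P_j-2P_{j+1})M$ is uniform on
$$\binom{k}{k/2}\ge\frac{2^k}{k+1}$$
of the $2^k$ sign patterns on the support of $P_j$. Its law is therefore at most $m+1$ times the law with independent uniform signs. The last share contains a single sign, which costs a factor $2$. So $\Lambda=m+1$ works.

*Matrix case.* Fix $j<J$ and put $k=m2^{-j-1}$. Let $W'$ consist of the first $k$ columns of $W$, and $W''$ of the next $k$. With $U=(W''+W')/\sqrt2$ and $V=(W''-W')/\sqrt2$,
$$P_j-2P_{j+1}=UV^\top+VU^\top,$$
and $[U,V]$ is a uniform orthonormal frame. We describe the share for $UV^\top$. The share for $VU^\top$ is symmetric.

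Draw a $k\times k$ standard Gaussian matrix $\Xi$. Independently, draw $R$ as in Lemma 3 with $s=m-k$, so that $\alpha^2\ge m/6$. Put $Y=U\Xi+VR$, and take the share
$$2^j\alpha^{-1}\,UY^\top M .$$
Given $W$, we have $\mathbb EY=\alpha V$ and $\mathbb EY^\top Y=mI$. The share therefore has mean $2^jUV^\top E$ and norm
$$\bar{\mathsf n}=2^j\frac{\sqrt m}{\alpha}\cdot\frac km\le2 .$$
Given only $U$, Lemma 3 shows that $VR$ is standard Gaussian on the orthogonal complement of $U$. Hence $Y$ is a standard Gaussian matrix independent of $(U,M)$, and so is $M^\top Y$. The law of the share does not depend on $E$.

For the last term of (2), let $w$ be the first column of $W$. Round $E^\top w$ randomly and without bias to a neighboring point $v\in m^{-1/2}\mathbb Z^m$. Take the share $mwv^\top$. Since $|v|\le2$, it has $\bar{\mathsf n}\le2$.

The integer vector $\sqrt m\,v$ has $\ell_1$ norm at most $2m$. So $v$ lies in a fixed set of size at most $2^m\binom{3m}{m}\le16^m$. Comparing with a uniform element of this set shows that $\Lambda=16^m$ works. ∎

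### A.3 The hard objective

For $b\in\mathcal Y$, define the Huber function
$$H(b)=\max_{E\in\mathcal Y,\ \|E\|\le1}\Big\{\langle E,b\rangle-\tfrac12|E|_2^2\Big\}.$$
It is convex and nonnegative, with $H(0)=0$. Its gradient $\Pi(b)$ caps the singular values of $b$ at $1$, and is $1$-Lipschitz for $|\cdot|_2$. A *key* is a uniformly random orthogonal matrix in $\mathcal Y$. In the vector case, it is a random sign vector.

**Lemma 5 (Keys).** *Let $u$ be a key, and let $z(b)=H(b)-H(b-u)$. Then $|z|\le1$, and:*

1. *For every fixed $b$, $\Pr[z(b)>1/6]\le e^{-d'/216}$.*
2. *If $z(b)\le1/3$, then $|\Pi(b-u)|_1\ge1/20$.*

*Proof.* The bound $|z|\le1$ follows from $\|\Pi\|\le1$ and $|u|_1=1$.

By convexity, $z(b)\le\langle\Pi(b),u\rangle$. In the vector case, Hoeffding's inequality gives the first claim. In the matrix case, let $u$ be the polar factor of a square Gaussian matrix $Z$, so that $\mathbb E[Z\mid u]=\alpha u$. Jensen's inequality and Lemma 3 give
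$$\mathbb E\exp\big(\theta\operatorname{tr}(\Pi(b)^\top u)\big)\le\exp\Big(\frac{\theta^2m}{2\alpha^2}\Big)\le e^{3\theta^2/2}.$$
Chernoff's bound at level $m/6$ yields $e^{-m^2/216}$.

For the second claim, put $A=\Pi(b-u)$ and suppose that $|A|_1<1/20$. Rotfel'd's theorem (Bhatia, 1997, Theorem IV.2.14) says that $X\mapsto\sum_j\phi(s_j(X))$ is subadditive, where $s_j$ are the singular values and $\phi\ge0$ is concave with $\phi(0)=0$. Taking $\phi=\min(\cdot,1)$ gives
$$1=|\Pi(u)|_1\le|\Pi(b)|_1+|A|_1 .$$
Hence $|\Pi(b)-A|_2\ge1-2|A|_1>0.9$. Since $H$ is convex and $1$-smooth,
$$z(b)\ge\langle A,u\rangle+\tfrac12|\Pi(b)-A|_2^2>-0.05+0.405>1/3. \qquad ∎$$

**Construction.** Let $N,r$ be positive integers with $Nr\le m$. The variables are $b\in\mathcal Y$ and a diagonal $m\times m$ matrix $a$. Take $Nr$ distinct rows $e_{ij}$ of a Hadamard matrix of order $m$, viewed as diagonal matrices. They are orthonormal. Put
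$$y_i=(\langle e_{ij},a\rangle)_{j\le r}\in\mathbb R^r,\qquad i=1,\dots,N .$$

Draw independent keys $u_1,\dots,u_N$ and independent uniform unit vectors $c_1,\dots,c_N\in\mathbb R^r$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Let $h(y)=\sqrt{1+|y|^2}-1$, and define
$$
\begin{aligned}
\rho_i&=|y_i-c_i|, & \delta_i&=\chi(3-8\rho_i), & \beta_i&=\chi\big((4-8\rho_i)/3\big),\\
z_i&=H(b)-H(b-u_i), & \gamma_i&=\chi(6z_i-1), & q_i&=h(y_i)-h(y_i-c_i).
\end{aligned}
$$
Let $w_i=\delta_1\cdots\delta_{i-1}(1-\delta_i)$, so that $w_i\ge0$ and $\sum_iw_i\le1$. The objective is
$$F(a,b)=H(b)+\sum_{i=1}^N\big(\kappa_0h(y_i)-\kappa_1\beta_i\big)-\sum_{i=1}^Nw_i\,(z_i+\kappa_0\gamma_iq_i). \tag{3}$$
Here $\kappa_0=1/(480\max\chi')$, and $\kappa_1$ is a large absolute constant.

Stage $i$ is finished when $y_i$ lies in the well around $c_i$. The weights $w_i$ select the first unfinished stage. The term $z_i$ pulls $b$ toward the key $u_i$. Only when $b$ matches that key does $\gamma_iq_i$ reveal where $c_i$ is.

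**Lemma 6 (Properties of $F$).** *There are absolute constants $\kappa_1,L_0,C_0\ge1$ and $c_0\in(0,1]$ such that the following hold for all choices of the $u_i$ and $c_i$.*

1. *$\nabla F$ is $L_0$-Lipschitz in the normalized Euclidean norm, and $F(0)-\inf F\le C_0N$.*
2. *If $\rho_N>1/4$, then $|\nabla_aF|_1+|\nabla_bF|_1\ge c_0/\sqrt r$.*
3. *We have $\nabla_bF=\Pi(b)-4\sum_iw_iE_i$, where*
$$E_i=\tfrac14\big(1+6\kappa_0\chi'(6z_i-1)q_i\big)\big(\Pi(b)-\Pi(b-u_i)\big),\qquad\|E_i\|\le1 .$$
4. *We have $\nabla_aF=A_0+A_1(z,\gamma)$, where*
$$A_0=\nabla_a\sum_i\big(\kappa_0h(y_i)-\kappa_1\beta_i\big),\qquad A_1(z,\gamma)=-\sum_i\big(z_i\nabla_aw_i+\kappa_0\gamma_i\nabla_a(w_iq_i)\big).$$
*The linear map $A_1$ satisfies $|A_1|_2\le C_0$ on $[-1,1]^{2N}$.*

*Proof.* We first bound the derivatives of the $w_i$ uniformly in $N$. Let primes denote derivatives along a direction $v=(v_1,\dots,v_N)$ in the variables $y$. We claim that
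$$\sum_i|w_i'|\le C|v|,\qquad\sum_i|w_i''|\le C|v|^2. \tag{4}$$

We have $|\delta_i''|\le C|v_i|^2$ and $0\le\delta_i\le1$ on the whole line. Taylor's inequality, applied to $\delta_i$ and to $1-\delta_i$, gives
$$(\delta_i')^2\le C|v_i|^2\,\delta_i(1-\delta_i).$$
Let $\mathsf P=\bigotimes_i\mathsf P_i$ be the law of independent Bernoulli variables with means $\delta_i$. Let $\psi_i=\mathsf P_i'/\mathsf P_i$, with $\psi_i=0$ if $\delta_i\in\{0,1\}$. Under $\mathsf P$ the $\psi_i$ are independent and centered, and $\mathbb E\psi_i^2\le C|v_i|^2$. Moreover,
$$\mathsf P'=\mathsf P\sum_i\psi_i,\qquad \mathsf P''=\mathsf P\Big[\Big(\sum_i\psi_i\Big)^2-\sum_i\psi_i^2\Big]+\sum_i\mathsf P_i''\otimes\bigotimes_{j\ne i}\mathsf P_j .$$
These signed measures have total variation at most $C|v|$ and $C|v|^2$, respectively. The number $w_i$ is the probability that the first zero occurs at position $i$. These events are disjoint, so (4) follows.

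Each function $z_i+\kappa_0\gamma_iq_i$ is bounded by $2$ and has a bounded, Lipschitz gradient, with absolute constants. By (4) and $\sum_iw_i\le1$, the last sum in (3) has a bounded, Lipschitz gradient as well. The first sum is separable in the $y_i$, with bounded Hessians. Also $F(0)\le2$ and $F\ge-\kappa_1N-2$. This proves claim 1. Claims 3 and 4 follow by differentiation and (4).

For claim 2, note that
$$|\nabla_aF|_1\ge\max_{i,j}|\langle\nabla_aF,e_{ij}\rangle|\ge\max_i|\nabla_{y_i}F|/\sqrt r .$$
Let $i$ be the first index with $\rho_i>1/4$. Call the derivative in $y_i$ along $(y_i-c_i)/\rho_i$ the *radial derivative*.

If $\rho_i\le3/8$, the radial derivative of $-\kappa_1\beta_i$ is at least $c\kappa_1$. The other terms contribute at most a constant that does not depend on $\kappa_1$. We choose $\kappa_1$ so that the total is at least $1$.

If $\rho_i>3/8$, then $w_i=1$ and all other $w_j$ vanish. As a function of $(y_i,b)$, locally and up to an additive constant,
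$$F=H(b-u_i)+\kappa_0\big[(1-\gamma_i)h(y_i)+\gamma_ih(y_i-c_i)\big]-\kappa_1\beta_i .$$
If $z_i\ge1/3$, then $\gamma_i=1$ and the radial derivative is at least $\kappa_0/3$. Otherwise Lemma 5 gives
$$|\nabla_bF|_1\ge\tfrac1{20}-12\kappa_0\max\chi'=\tfrac1{40}. \qquad ∎$$

### A.4 Proof of Theorem 1

**Step 1: the instance.** For a large absolute constant $C_1$, set
$$r=\lceil C_1\ell\rceil,\qquad \mu=\frac{2\epsilon\sqrt r}{c_0},\qquad\lambda=\frac{2L_0\mu}L,\qquad N=\Big\lfloor\frac{\Delta}{C_0\mu\lambda}\Big\rfloor .$$
The hypotheses give $N\ge\max\{1,\,cL\Delta/(\epsilon^2\ell)\}$ and $Nr\le n/8\le m$.

Let $b$ be the leading $m\times m$ block of $X/\lambda$, and let $a$ consist of its next $m$ diagonal entries. Put $f(X)=\mu\lambda F(a,b)$. We regard $\rho_i$ and $z_i$ as functions of $X$. Then
$$\nabla f=\tfrac\mu m\operatorname{diag}(\nabla_bF,\nabla_aF,0),\qquad\|\nabla f\|_*=\mu\big(|\nabla_bF|_1+|\nabla_aF|_1\big).$$
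By Lemma 6 and $|\cdot|_1\le|\cdot|_2\le\|\cdot\|$, the function $f$ satisfies Assumptions 1 and 2, and
$$\rho_N(X)>1/4\quad\Longrightarrow\quad\|\nabla f(X)\|_*\ge2\epsilon. \tag{5}$$

Partition $\mathcal X$ into cubes, called *cells*, whose side will be chosen in Step 2. Draw an independent mask $W_{i,Q}$ for every stage $i$ and every cell $Q$. At a point $X\in Q$, the oracle uses fresh independent sampling variables to form:

- a share $\hat E_i=\operatorname{sh}(E_i;W_{i,Q},\xi_i)$ for every $i$;
- bits $\hat z_i\in\{-1,1\}$ and $\hat\gamma_i\in\{0,1\}$ with means $z_i$ and $\gamma_i$;
- a Bernoulli variable $\zeta$ with mean $p=C_2\epsilon^2\ell^4/\sigma^2\le1$.

It returns
$$g=\frac\mu m\operatorname{diag}\Big(\Pi(b)-\frac{4\zeta}p\sum_iw_i\hat E_i,\ \ A_0+\frac\zeta pA_1(\hat z,\hat\gamma),\ \ 0\Big). \tag{6}$$
For every realization of the masks, this oracle is unbiased. By Lemmas 1, 4 and 6, its noise has $\mathsf n$-norm at most $C\mu\ell^{3/2}/\sqrt p$. This is at most $\sigma$ when $C_2$ is large enough, so Assumption 3 holds.

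Call a time $t<T$ *informative* if $\zeta=1$ at that time. The answers at other times do not involve the keys.

**Step 2: distinct iterates lie in distinct cells.** Consider an ideal run in which new masks are drawn at each new point, and reused if that point is revisited. Its law does not depend on the cells. It has finitely many iterates. Hence the probability that two distinct iterates share a cell tends to zero with the side of the cells.

The true and ideal runs can be coupled to agree until this first happens. We choose the side so that, with probability at least $0.99$, distinct iterates of the true run lie in distinct cells.

**Step 3: the stages are discovered in order.** Define the oracle $g^i$ from (6) by replacing the functions $q_i$ and $\delta_j,\beta_j$ ($j\ge i$) with zero. Then $w_j=0$ for $j>i$. So $g^i$ does not involve $c_j$ for $j\ge i$. It also does not involve the keys, masks or sampling variables of stages $j>i$.

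Let $X_t^i$ be the run with oracle $g^i$ and the same randomness. Put
$$\tau_i=\min\{t\le T:\ z_i(X_t^i)>1/6\},$$
with $\min\emptyset=\infty$ and $\tau_0=0$.

For a fixed $y$, the event $|y-c_j|\le1/2$ confines $c_j$ to a spherical cap of height $\sqrt3/2$. Its probability is at most $e^{-3r/8}$ (Ball, 1997, Lemma 2.2). We have $N\le e^\ell$, $T\le e^{2\ell}$ and $d'\ge m\ge r$. So we can choose $C_1$ such that
$$N^2(T+1)e^{-3r/8}\le0.01,\qquad N(T+1)e^{-d'/432}\le0.01. \tag{7}$$
By independence, Lemma 5 and (7), the following hold for all $t\le T$ with probability at least $0.98$:
$$\rho_j(X^i_t)>1/2\quad(j\ge i),\qquad z_i(X_t^{i-1})\le1/6\quad(i\ge2). \tag{8}$$

Consider a point where $z_i\le1/6$ and $\rho_j>1/2$ for all $j\ge i$. There $g^i$ agrees with $g$ and with every $g^{i'}$, $i'>i$. On the event (8), all these runs therefore have the same weights and states up to time $\min(\tau_i,T)$. In particular, $\tau_i\ge\tau_{i-1}$.

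**Step 4: each stage needs many informative calls.** Let $K\ge0$ be the largest integer with
$$(2^{S+2}\Lambda)^K\le e^{d'/432}.$$
Since $S\ge d/n$, we have $K+1\ge cd/(S\ell)$.

Fix $i$. Condition on all randomness except the key, the masks and the sampling variables of stage $i$. This fixes $\tau_{i-1}$, which we may assume is finite. It also fixes the weights and state of run $i-1$ at that time; for $i=1$ we use the initial weights and state. We continue from there with the oracle $g^i$.

Let $t_1<t_2<\cdots$ list the informative times from $\tau_{i-1}$ onward, followed by $T$. The weights up to time $t_1$ are fixed. Call the weights at that time $Y_1$.

Under our conditioning, the answer at time $t_j$ is a fixed function of the query point, the bit $\hat z_i$ and the share $\hat E_i$. So for $t_j<t\le t_{j+1}$, the weights at time $t$ are a fixed function
$$\Theta_{j,t}(X,s,\hat z_i,\hat E_i)$$
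of the weights $X$, the state $s$, the bit and the share at time $t_j$. This function does not depend on $u_i$.

A *script* consists of indices $1\le j_1<\dots<j_k\le K$, a state $s^{(v)}$ and a bit $\hat z^{(v)}$ for each $v\le k$, and a final time $t\in(t_{j_k},t_{j_k+1}]$. It generates the points
$$Y_{v+1}=\Theta_{j_v,\,t_{j_v+1}}\big(Y_v,s^{(v)},\hat z^{(v)},\hat E^{(v)}\big),\qquad v=1,\dots,k,$$
except that the last step ends at time $t$. Here $\hat E^{(v)}$ is the stage-$i$ share that $g^i$ forms at $Y_v$ with the sampling variables of time $t_{j_v}$.

The *endpoint* of the script is $Y_{k+1}$. The script is *valid* if $Y_1,\dots,Y_k$ lie in distinct cells. We also allow $k=0$, with endpoint equal to the weights at a time $t\in[\tau_{i-1},t_1]$. There are at most $(T+1)2^{(S+2)K}$ scripts.

*A fixed script rarely matches the key.* Fix a script and a value of $u_i$. Whenever $Y_v$ lies in a new cell, its mask and its sampling variable are independent of the earlier shares in the script. By Lemma 4, the conditional law of $\hat E^{(v)}$ is then at most $\Lambda\nu$.

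Hence the joint law of $u_i$ and the shares, restricted to validity, is at most $\Lambda^K$ times the product of the law of $u_i$ and $\nu^{\otimes k}$. The endpoint is a function of the shares alone. By Lemma 5,
$$\Pr\big[\text{the script is valid and }z_i(\text{endpoint})>1/6\big]\le\Lambda^Ke^{-d'/216}.$$
Sum over scripts and stages, and use (7). With probability at least $0.99$, no valid script of any stage $i$ ends at a point with $z_i>1/6$.

*The true run follows a valid script.* Assume the events of Steps 2 and 3. Suppose that $\tau_i\le T$ and that $[\tau_{i-1},\tau_i)$ contains at most $K$ informative times. If it contains none, $X_{\tau_i}$ is the endpoint of a script with $k=0$.

Otherwise we erase the loops of the run, working backward. First select the index of the last informative time before $\tau_i$. Having selected $j$, let $j'\le j$ be the smallest index with $X_{t_{j'}}=X_{t_j}$. Stop if $j'=1$, and otherwise select $j'-1$ and repeat.

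List the selected indices as $j_1<\dots<j_k$. By construction,
$$X_{t_{j_1}}=Y_1,\qquad X_{t_{j_{v+1}}}=X_{t_{j_v+1}},$$
and the points $X_{t_{j_v}}$ are distinct. By Step 2 they lie in distinct cells. With the actual states and bits, these indices form a valid script with endpoint $X_{\tau_i}$. But $z_i(X_{\tau_i})>1/6$, which we have excluded.

Thus, on the events above, $\tau_i\le T$ implies that $[\tau_{i-1},\tau_i)$ contains at least $K+1$ informative times.

**Step 5: conclusion.** If the constant $c$ in the theorem is small enough, then
$$T\le\frac{N(K+1)}{100p}.$$
By Markov's inequality, with probability at least $0.99$ there are fewer than $N(K+1)$ informative times.

All the events above hold together with probability at least $0.95$. In that case some $\tau_i$ is infinite. Then $X_T=X_T^i$, and (8) gives $\rho_N(X_T)>1/2$. By (5), $\|\nabla f(X_T)\|_*\ge2\epsilon$.

Finally, averaging yields a fixed choice of keys, vectors $c_i$ and masks for which this holds with probability at least $0.9$. ∎

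## Appendix B. Proofs of the upper bounds

**Word length.** We first analyze both algorithms with unbounded integers. Every number in the state is a sum of rounded entries of stochastic gradients or of their Gaussian sketches.

We have $\|\nabla f(0)\|_*\le\sqrt{2L\Delta}$, and the weights move by at most $2\eta$ per epoch. So each such entry has second moment at most $\iota^2e^{C\ell}$, and there are at most $e^{C\ell}$ entries. By Chebyshev's inequality and a union bound, with probability at least $0.95$ every stored number fits in $\mathcal O(\ell)$ bits. The optimizer halts on overflow.

### B.1 Proof of Theorem 2

Condition on the start $X$ of an epoch, and let $X^+$ be its end. The blocks $I_1,\dots,I_P$ are disjoint. Hence all weights in the epoch are within $\eta$ of $X$ in the $\ell_\infty$ norm.

Let $\hat G_j$ be the mean of the rounded samples in the $j$-th batch, on all coordinates. By Lemma 1,
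$$\mathbb E\|\hat G_j-\nabla f(X)\|_*\le\sigma/\sqrt B+L\eta+n\iota\le3\varepsilon .$$
Given the earlier batches and blocks, $I_j$ is independent of $\hat G_j$ and uniform among at least $P$ disjoint blocks. Therefore
$$\mathbb E\big\|(\hat G_j-\nabla f(X))_{I_j}\big\|_*\le3\varepsilon/P .$$
Each coordinate is selected during the epoch with probability $1/2$. Applying Lemma 2 to the total step of the epoch gives
$$\mathbb Ef(X^+)\le f(X)-\tfrac\eta2\|\nabla f(X)\|_*+6\eta\varepsilon+\tfrac12L\eta^2 .$$

Sum over the epochs. The output satisfies $\mathbb E\|\nabla f\|_*\le15\varepsilon$. Markov's inequality and the overflow bound give success probability at least $3/4$. The state holds $k$ numbers, and the number of calls is at most
$$\lceil L\Delta/\varepsilon^2\rceil PB=\mathcal O\big(\ell\,(d/S)\,T_{\rm full}\big). \qquad ∎$$

### B.2 Proof of Theorem 3

We use the one-pass sketch of Clarkson and Woodruff (2009) and Tropp et al. (2017). We repeat the argument of Halko et al. (2011) and Tropp et al. (2017) in order to allow rounding.

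**Lemma 7 (Low-rank sketch).** *Let $2k+1\le n$. Let $\Omega\in\mathbb R^{n\times(2k+1)}$ and $\Psi\in\mathbb R^{(4k+3)\times n}$ be independent standard Gaussian matrices. For a fixed $A$, suppose that $Y$ and $Y'$ approximate $A\Omega$ and $\Psi A$ within $e$ in Frobenius norm, and that $Y$ does not depend on $\Psi$. From $Y$, choose a matrix $Q$ with $2k+1$ orthonormal columns whose range contains that of $Y$. Then $\mathcal C(A)=Q(\Psi Q)^\dagger Y'$ satisfies*
$$\big(\mathbb E\|A-\mathcal C(A)\|_F^2\big)^{1/2}\le2\|A\|_*/\sqrt k+3e .$$

*Proof.* We use the inverse Wishart identity $\mathbb E\|Z^\dagger\|_F^2=1$ for a $(2j+1)\times j$ standard Gaussian matrix $Z$, and for its transpose.

Let $V$ hold the top $k$ right singular vectors of $A$. Put $A_\perp=A(I-VV^\top)$, so that $\|A_\perp\|_F\le\|A\|_*/\sqrt k$. Then
$$A-A\Omega(V^\top\Omega)^\dagger V^\top=A_\perp-A_\perp\Omega(V^\top\Omega)^\dagger V^\top .$$
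The matrices $A_\perp\Omega$ and $V^\top\Omega$ are independent, so this difference has mean square Frobenius norm $2\|A_\perp\|_F^2$. Replacing $A\Omega$ by $Y$ adds at most $e$ to its root mean square. Hence $A'=(I-QQ^\top)A$ has root mean square norm at most $\sqrt2\|A_\perp\|_F+e$.

Next,
$$A-\mathcal C(A)=A'-Q(\Psi Q)^\dagger\Psi A'-Q(\Psi Q)^\dagger(Y'-\Psi A).$$
Given $Q$, the matrices $\Psi Q$ and $\Psi A'$ are independent. So the first two terms together have conditional mean square $2\|A'\|_F^2$. The last term has root mean square at most $e$. Combining the bounds proves the lemma. ∎

*Proof of Theorem 3.* The rounding error of a mean of sketches is at most $\iota\sqrt{7nk}\le\varepsilon/\sqrt k$.

Condition on the base point $X^0$ of an epoch. Put $G^0=\nabla f(X^0)$ and $\Gamma=\|G^0\|_*+2\varepsilon$. Each query point is within $\eta/4$ of $X^0$ in spectral norm. Its gradient is therefore within $\varepsilon$ of $G^0$ in nuclear norm. By Lemmas 1 and 7, for $j\le J$,
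$$\mathbb E\|\mathcal R(\bar G_j)\|_F^2\le\frac Ck\Big(\Gamma^2+\frac{\sigma^2}{2^j}\Big)\le\frac{CB\Gamma^2}{2^jk}. \tag{9}$$

Consider one of the $P$ rounds, conditioned on the past, and let $j$ be its random level. Put $\theta=\mathbf 1\{j=J+1\}/p_{J+1}$. Since $D_{J+1}=\bar G_J-\mathcal R(\bar G_J)$, we can write
$$D_j/p_j=Z+\theta\bar G_J .$$
Here $Z=D_j/p_j$ if $j\le J$, and $Z=-\mathcal R(\bar G_J)/p_{J+1}$ otherwise. By (1), the expectations telescope to $\mathbb EZ=0$. By (9),
$$\mathbb E\|Z\|_F^2\le C(J+2)B\Gamma^2/k .$$
Also $\mathbb E\theta=1$ and $\mathbb E\theta^2=2B$.

Index the rounds by $v$. Up to a rounding error of nuclear norm at most $\varepsilon$,
$$\hat G-G^0=\frac1P\sum_vZ_v+\frac1P\sum_v\theta_v(\bar G_{J,v}-G^0)+\Big(\frac1P\sum_v\theta_v-1\Big)G^0 .$$
We bound the expected nuclear norms of the three terms.

- The $Z_v$ are martingale differences, and $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. The first term contributes at most $\Gamma\sqrt{Cn(J+2)B/(kP)}$.
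- The level is independent of the samples. By Lemma 1, the second term contributes at most $2\varepsilon$.
- The third term contributes at most $\Gamma\sqrt{2B/P}$.

Since $J=\mathcal O(\ell)$, taking $P=\lceil C\ell Bn/k\rceil$ with $C$ large enough gives
$$\mathbb E\|\hat G-G^0\|_*\le\tfrac14\|G^0\|_*+4\varepsilon .$$

Moving to the grid changes the step by at most $\eta/4$ in spectral norm. By Lemma 2, the next base point $X^+$ satisfies
$$\mathbb Ef(X^+)\le f(X^0)-\tfrac\eta4\|G^0\|_*+9\eta\varepsilon .$$
We encode the cleared accumulator by a zero offset, so the output is a base point. Summing over the epochs shows that it satisfies $\mathbb E\|\nabla f\|_*\le40\varepsilon=\epsilon/10$.

The state holds the sketches of at most two half-batches, which is $\mathcal O(nk)$ numbers. A round uses $(J+2)/2$ oracle calls in expectation. The expected total is therefore
$$\mathcal O\big(\lceil L\Delta/\varepsilon^2\rceil P\ell\big)=\mathcal O\big(\ell^3(d/S)\,T_{\rm full}\big).$$
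We halt after twenty times this bound. A large output gradient, an overflow and an early halt have probabilities at most $0.1$, $0.05$ and $0.05$, respectively. The success probability is at least $3/4$. ∎
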